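# Bernstein–von Mises theorems for non-exchangeable species sampling priors with latent Beta reinforcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species sampling priors with latent reinforcements have been proposed as a replacement for the Dirichlet process when exchangeability is in doubt. However, the available limit theorems condition on the reinforcements, which the statistician does not observe. We determine the large sample behavior of the actual posterior, under independent sampling, for a three-parameter family of Beta-GOS processes. The posterior is asymptotically Gaussian, but the classical Bernstein–von Mises theorem fails. The center gives the $k$-th observation a weight proportional to $k^{c-1}$, and the standard deviation is $c$ times the classical one, for an explicit constant $c$. For the default Beta-GOS, $c$ is the golden ratio. The posterior mean is efficient, and credible intervals are calibrated, if and only if the process is exchangeable. We also prove consistency at every discrete distribution, and show that for continuous data the default process leaves mass $1/e$ on its base measure. Finally, we establish the corresponding theorem for hierarchical mixtures of normals, where $c$ becomes a function of the information operator.

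AMS CLASSIFICATION: Primary 62G20; secondary 62F15, 60G57

## 1. Introduction

Many Bayesian nonparametric models are specified through a species sampling rule, in which each observation either repeats an earlier value or is drawn from a diffuse base measure $G_0$. Airoldi, Costa, Bassetti, Leisen and Guindani (2014) introduced a non-exchangeable rule of this type, the Beta-GOS process. It is driven by independent Beta variables $W_1,W_2,\dots$ through

$$P\{X_{n+1}\in\cdot\mid X(n),W(n)\}=P_n:=\sum_{k=1}^n p_{n,k}\delta_{X_k}+r_nG_0, \tag{1}$$

where $X(n)=(X_1,\dots,X_n)$, $p_{n,k}=(1-W_k)\prod_{i=k+1}^nW_i$ and $r_n=\prod_{i=1}^nW_i$. Those authors studied the number of clusters under the prior and recommended a default specification. They also fitted the model to simulated exchangeable data, and suggested that it is a robust alternative to the Dirichlet process. This raises a basic question. If exchangeability is dropped as a precaution, but the data are in fact independent and identically distributed, is the inference still valid, and what is lost?

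For exchangeable priors much is known. Lo (1983) proved the Bernstein–von Mises theorem for the Dirichlet process. James (2008) and Franssen and van der Vaart (2022) treated the Pitman–Yor process, De Blasi, Lijoi and Prünster (2013) studied consistency of Gibbs-type priors, and Franssen, Nguyen and van der Vaart (2024) considered semiparametric mixtures.

Without exchangeability there are two lines of work. Conditional central limit theorems for randomly reinforced sequences were obtained by Aletti, May and Secchi (2009), Bassetti, Crimaldi and Leisen (2010) and Sariev, Fortini and Petrone (2023). They hold under the law of the model and treat the reinforcements as observed. The second line concerns predictive rules that are explicit functions of the data (Fortini and Petrone, 2020; Fong, Holmes and Walker, 2023; Frazier and Wang, 2026). Neither describes the Beta-GOS posterior, in which one latent variable per observation has to be integrated out.

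In this paper, we obtain the limit of this posterior. The latent variables do not average out. Under the default prior all past observations have the same expected weight, exactly as in the Blackwell–MacQueen urn. A posteriori, the $k$-th observation enters the prediction with weight proportional to $k^{0.618\ldots}$. To our knowledge, these are the first Bernstein–von Mises theorems for non-exchangeable species sampling priors with unobserved reinforcements.

In Section 2, we define the family of processes and identify its exchangeable members. Section 3 contains the results for directly observed sequences, and Section 4 those for the hierarchical model. Section 5 concludes. All proofs are in the Appendices.

## 2. The Beta-GOS process with linear parameters

We work on a Polish space and write $Pf=\int f\,dP$. Rule (1) is equivalent to $P_n=W_nP_{n-1}+(1-W_n)\delta_{X_n}$, with $P_0=G_0$ and $W_n$ independent of $(X(n),W(n-1))$. Throughout,

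$$W_k\sim \mathrm{Beta}(\alpha_k,\beta),\qquad \alpha_k=\theta+\kappa(k-1),\qquad \theta,\kappa,\beta>0 .$$

The long memory specifications of Airoldi et al. have $\kappa=1$ and $\beta\ge1$, and their default is $\kappa=\beta=1$.

The sequence is conditionally identically distributed. Hence there is a random probability $P_\infty$ such that $P_nf$ and $n^{-1}\sum_{k\le n}f(X_k)$ converge a.s. to $P_\infty f$, for every bounded $f$ (Berti, Pratelli and Rigo, 2004). This *directing measure* is the object of inference. We exclude constant parameters, $\kappa=0$, because $P_\infty$ is then a point mass: each step multiplies $E[P_n(B)(1-P_n(B))]$ by $1-E(1-W_1)^2$.

**Proposition 1.** *The sequence $(X_n)$ is exchangeable if and only if $\kappa=\beta+1$. In that case $P_\infty$ is a Pitman–Yor process with discount $1/\kappa$ and concentration $(\theta-1)/\kappa$.*

The "if" part is a species sampling form of the Pólya urn representation of preferential attachment trees (Berger et al., 2014; Sénizergues, 2021).

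Our results involve the quantities

$$m=\frac\beta\kappa,\qquad \lambda=\frac{\beta(\beta+1-\kappa)}{\kappa^2},\qquad c(x)=\frac12+\sqrt{\frac14+\lambda x}\quad(0\le x\le1).$$

Thus $c(x)^2-c(x)=\lambda x$, and $\lambda=0$ exactly in the exchangeable case. We put $c=c(1)$ and $c_*=\min(c,1)$. Since $\frac14+\lambda=(m-\frac12)^2+m/\kappa$,

$$c(x)\ge c_*>\max\{1/2,\,1-m\}. \tag{2}$$

## 3. Posterior behavior of the Beta-GOS

Suppose that $X(n)$ is observed, and let $K_n$ be the number of its distinct values. Put $\ell_k=r_{k-1}$ if $X_k$ is a new value and $\ell_k=P_{k-1}\{X_k\}$ otherwise. The posterior of $W(n)$ is the prior reweighted by $\prod_{k\le n}\ell_k$, and continuing the sequence by (1) gives the posterior of $P_\infty$. We write $\Pi_n$ for the posterior and $E_n$ for its expectation.

In this Section the data are in reality i.i.d. from $F_0$. All limits of posterior quantities hold in probability.

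**Theorem 2.**

*(a) If $F_0$ is discrete, then $\Pi_n(\|P_\infty-F_0\|_{TV}>\varepsilon)\to0$ for every $\varepsilon>0$.*

*(b) If $F_0$ is not discrete, there is $r>0$ such that $\Pi_n(r_n\ge r)\to1$. The posterior is then inconsistent unless $F_0\ge rG_0$.*

*(c) If $F_0$ is diffuse and $f$ is bounded, the posterior of $P_\infty f$ concentrates at $rG_0f+(1-r)F_0f$. Here $r=\kappa^{-\beta/(\kappa-1)}$, read as $e^{-\beta}$ when $\kappa=1$.*

The default Beta-GOS produces about $\log n$ clusters, like the Dirichlet process. Yet for continuous data it keeps mass $1/e$ on the prior guess. For discrete data, the difference between the two priors appears at the scale $n^{-1/2}$.

**Theorem 3.** *Let $F_0$ be discrete, with $EK_n=O(n^\tau)$ for some $\tau<1-1/(2c_*)$. Let $f$ be bounded, with variance $\sigma^2$ under $F_0$, and put*

$$\hat f_n=\frac{\sum_{k=1}^nk^{c-1}f(X_k)}{\sum_{k=1}^nk^{c-1}} .$$

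*Then $E_n[P_\infty f]=E_n[f(X_{n+1})]=\hat f_n+o_P(n^{-1/2})$, and*

$$\sqrt n\,(P_\infty f-\hat f_n)\mid X(n)\ \Rightarrow\ N(0,\,c^2\sigma^2),\qquad \sqrt n\,(\hat f_n-F_0f)\ \Rightarrow\ N\Big(0,\,\frac{c^2}{2c-1}\sigma^2\Big).$$

When $\kappa\le\beta+1$, which includes all the long memory specifications, the condition is $\tau<1/2$. It holds if the ordered atoms of $F_0$ are $O(j^{-2-\varepsilon})$. The exponent $1/2$ cannot be improved over this range of parameters, since Franssen and van der Vaart (2022) show that the conclusion fails for the Pitman–Yor process when the atoms are proportional to $j^{-2}$.

If $\sigma>0$, an equal-tailed credible interval of level $2\Phi(z)-1$ has limiting coverage $2\Phi(z\sqrt{2c-1})-1$. The table gives some values. Widths and variances are relative to those for the Dirichlet process.

| $(\kappa,\beta)$ | Interval width $c$ | Sampling variance | Coverage at level 95% |
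|---|---|---|---|
| $(1,1)$, default | $(1+\sqrt5)/2$ | 1.171 | 99.66% |
| $(1,2)$ | 2.562 | 1.591 | 99.99% |
| $(2,1)$, exchangeable | 1 | 1 | 95% |
| $(4,1)$ | 0.854 | 1.030 | 90.1% |

The following heuristic, which the proofs do not use, explains the constant. The step size $1-W_k$ has mean about $m/k$ and second moment about $(m+\lambda)/k^2$. As it is hidden, tracking $P_kf$ is a filtering problem. If the filtering variance is $s\sigma^2/k$, the Kalman gain is $(m+s)/k$, and $s$ is stationary when $(m+s)^2-s=m+\lambda$. With $c=m+s$, this reads $c^2-c=\lambda$.

## 4. The Beta-GOS hierarchical model

In applications the process is used as a prior on latent parameters. We consider the model in which $(\mu_k)$ is a Beta-GOS sequence and

$$Y_k\mid\mu_k\overset{ind}{\sim}N(\mu_k,1).$$

Only $Y(n)$ is observed, and $\Pi_n$ now denotes conditioning on $Y(n)$. We make three assumptions.

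- $G_0$ is supported on a compact interval $\Theta$, with density bounded away from zero there.
- The data are i.i.d. with density $p_0(y)=\int\phi(y-\mu)F_0(d\mu)$, where $\phi$ is the standard normal density. The measure $F_0$ is supported in $\Theta$ and dominates a positive multiple of Lebesgue measure on some subinterval.
- The real function $f$ is a finite linear combination of terms $\mu^je^{z\mu}$, $z\in\mathbb C$. This covers the moments and the characteristic function of the mixing distribution.

Define the adjoint operators

$$Ab(y)=E_{F_0}[b(\mu)\mid Y=y],\qquad A^*\psi(\mu)=E[\psi(Y)\mid\mu].$$

The information operators $\mathcal I=A^*A$ on $L^2(F_0)$ and $\mathcal J=AA^*$ on $L^2(p_0)$ have spectrum in $[0,1]$. Since $A^*$ maps $e^{zy-z^2/2}$ to $e^{z\mu}$, there is a function $a$ of the same form as $f$ with $A^*a=f-F_0f$. Let $\nu$ be its spectral measure, so that $\int q\,d\nu=\langle a,q(\mathcal J)a\rangle$.

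**Theorem 4.** *For all $\theta,\kappa,\beta>0$, put*

$$\hat f_n=F_0f+\frac1n\sum_{k=1}^n\Big[c(\mathcal J)\,(k/n)^{c(\mathcal J)-1}a\Big](Y_k).$$

*Then $E_n[P_\infty f]=\hat f_n+o_P(n^{-1/2})$, and*

$$\sqrt n\,(P_\infty f-\hat f_n)\mid Y(n)\Rightarrow N(0,V),\qquad \sqrt n\,(\hat f_n-F_0f)\Rightarrow N(0,V_0),$$

*where*

$$V=\int c(x)^2\,\nu(dx),\qquad V_0=\int\frac{c(x)^2}{2c(x)-1}\,\nu(dx).$$

Each spectral direction has its own exponent $c(x)$, where $x$ is the fraction of information that survives the noise. Theorem 3 corresponds to $\nu=\sigma^2\delta_1$. The efficient variance is $\nu[0,1]$, attained by the sample mean of $F_0f+a(Y_k)$.

**Corollary 5.** *In either theorem, let $\mathrm{Var}_{F_0}f>0$. The following are equivalent: the Beta-GOS is exchangeable; the posterior mean is asymptotically efficient; credible intervals for $P_\infty f$ have asymptotically their nominal coverage. The intervals overcover if $\kappa<\beta+1$ and undercover if $\kappa>\beta+1$.*

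Indeed, $\int x\,d\nu=\mathrm{Var}_{F_0}f$, so $\nu$ charges $(0,1]$. On this set $c(x)-1$ has the sign of $\lambda$, and $c^2/(2c-1)=1+(c-1)^2/(2c-1)$.

## 5. Concluding remarks

Our results give a precise meaning to the robustness reported by Airoldi et al. On independent data, under the assumptions above, the default Beta-GOS gives valid but conservative intervals. Its posterior mean has at most about 17% more variance than an efficient estimator, and its intervals are at most about 62% wider. No non-exchangeable member of the family is efficient, and $\theta$ plays no role in the limit.

The proofs use no explicit form of the posterior. We derive a Stein equation from two perturbations, one of the reinforcements and one of the cluster assignments. Perturbing along a least favorable direction is standard in semiparametric theory (Castillo and Rousseau, 2015), and Rosa (2026) develops a version based on Stein's method. Here the direction must vary along the sequence, and the resulting differential equation produces $c(x)$.

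We have not treated an unknown kernel variance or a base measure with unbounded support. We also do not know whether the growth condition in Theorem 3 is sharp when $\kappa>\beta+1$.

## Appendix A: Partition probabilities and the marginal likelihood

Constants $C$ may change from line to line and do not depend on $n$. We write $\psi_0$ for the digamma function.

### A.1 An integral formula and the proof of Proposition 1

Fix $s>0$ and put $S_k=s/r_k$ and $w_k=S_k-S_{k-1}$, so that $p_{l,k}=w_k/S_l$. The prior density of $(w_1,\dots,w_n)$ is

$$\prod_{k=1}^n \frac{w_k^{\beta-1}S_{k-1}^{\alpha_k}S_k^{-\alpha_k-\beta}}{\mathrm B(\alpha_k,\beta)}. \tag{3}$$

Let $\pi$ be a partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_K$. Let $T_{i,j}$ be the sum of the $w_k$ over the first $j$ elements of block $i$. The probability $Z(\pi)=E\prod_k\ell_k$ of $\pi$ is

$$Z(\pi)=\frac{s^{\theta+K-1}}{\prod_k\mathrm B(\alpha_k,\beta)}\int S_n^{1-\theta-\kappa n}\prod_{k=1}^nw_k^{\beta-1}S_k^{\kappa-\beta-1}\prod_{i}\prod_{j<n_i}T_{i,j}\;dw. \tag{4}$$

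Within block $i$, the variables $T_i=T_{i,n_i}$ and $y_j=T_{i,j}/T_{i,j+1}$ transform $\prod w_k^{\beta-1}dw_k$ into

$$T_i^{\beta n_i-1}dT_i\prod_{j<n_i}y_j^{\beta j-1}(1-y_j)^{\beta-1}dy_j. \tag{5}$$

*Proof of Proposition 1.* The partitions $\{1,3\}\{2\}$ and $\{1\}\{2,3\}$ have probabilities $E[W_1(1-W_1)]\,EW_2$ and $EW_1\,E(1-W_2)$. These agree only if $\kappa=\beta+1$. Conversely, let $\kappa=\beta+1$. By (5), formula (4) factorizes into Beta integrals and one Dirichlet integral. Up to a factor depending only on $n$, it equals

$$\Gamma(\theta+K-1)\prod_i\prod_{j<n_i}(\kappa j-1).$$

This is the stated Pitman–Yor partition probability. ∎

### A.2 A lower bound

**Lemma 6.** *Let $\pi$ be a uniformly random partition with block sizes $n_1,\dots,n_K$, and put $\Lambda=K\log(en/K)$. Then*

$$E\log Z(\pi)\ge\sum_in_i\log(n_i/n)+K\log n-C\Lambda .$$

*Proof.* Note that $\log n$, $\sum_i\log(en_i)$ and $\sum_{k\le n}\log(1+K/k)$ are all $O(\Lambda)$. Take $s=n(K/n)^{m\vee1}$. We construct a density $q$ for $w$ given $\pi$ with the following properties, where expectations are over both $\pi$ and $w$.

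1. $E\log T_{i,j}\ge\log\{n_i(j/n_i)^m\}-C/j$.
2. $E\log S_k-\log\{n(k/n)^m\}\le C\log(1+K/k)$. If $m\le1$, the same bound holds for the absolute value.
3. $E\log\{\prod_kw_k^{\beta-1}/q(w)\}=n\{\log\Gamma(\beta)-\beta\log\kappa+\beta(2-m)\}+O(\Lambda)$.

Given these, apply Jensen's inequality to (4) with the density $q$. The two-sided bound in 2 is needed only if $\kappa>\beta+1$, and then $m<1$. By Stirling's formula, $E\log Z(\pi)$ is at least the right side of 3 plus

$$K\log n+n\{\beta\log(\kappa n)-\beta-\log\Gamma(\beta)\}-\kappa n\log n+(\kappa-\beta-1)n(\log n-m)+\sum_in_i\log n_i-mn-C\Lambda .$$

Since $\kappa m=\beta$, this sum reduces to the asserted bound.

*Case $m\le1$.* Take $T_i$ uniform on $[n_i,n_i+1]$ and $y_j\sim\mathrm{Beta}(\kappa j,\beta)$, all independent. Then $E\log y_j=-m/j+O(j^{-2})$, which gives 1. By (5), block $i$ contributes $E\log\{T_i^{\beta n_i-1}\prod_j\mathrm B(\kappa j,\beta)y_j^{(\beta-\kappa)j}\}$ to 3, and Stirling's formula gives 3.

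Next, $Ey_j=j/(j+m)\le(j/(j+1))^m$, so $ET_{i,j}\le(n_i+1)(j/n_i)^m$. Let $kv_i$ be the number of elements of block $i$ up to time $k$. It is hypergeometric with mean $kn_i/n$. Concavity gives $ES_k\le K+(n+K)(k/n)^m$, and hence the upper bound in 2. For the lower bound, combine $\log S_k\ge\sum_{v_i>0}v_i\log(T_{i,kv_i}/v_i)$ with 1:

$$E\log S_k\ge\log\{n(k/n)^m\}-(1-m)E\sum_iv_i\log\frac{nv_i}{n_i}-C\min(1,K/k).$$

The last expectation is at most $\log E\sum_inv_i^2/n_i\le\log(1+K/k)$.

*Case $m>1$.* Take $w_k=(k/n)^{m-1}\xi_k/\kappa$, with $\xi_k$ i.i.d. $\mathrm{Gamma}(\beta,1)$. Then 3 is a direct computation, and 2 follows from $ES_k\le s+n((k+1)/n)^m$.

To prove 1, let $t_h$ be the position of the $h$-th element of block $i$. The $t_h$-th order statistic of $n$ uniforms has the law of the $h$-th order statistic of $n_i$ uniforms. Taking expected logarithms,

$$E\log(t_h/n)\ge E\psi_0(t_h)-\psi_0(n+1)=\psi_0(h)-\psi_0(n_i+1)\ge\log\frac{h-1/2}{n_i+1}.$$

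Now $\log T_{i,j}$ is convex and increasing in the $\log t_h$, and the Gamma variables attached to the block are independent of the positions. So we get a lower bound by replacing $t_h/n$ with $(h-\frac12)/(n_i+1)$. The resulting sum has mean at least $(j-\frac12)^m(n_i+1)^{1-m}$, and its largest coefficient is a fraction $q^*\le m/(j-\frac12)$ of the total.

Finally, for convex weights $q_h\le q^*$, the Laplace transform of $\sum q_h\xi_h$ at $u$ is at most $(1+uq^*)^{-\beta/q^*}$. The formula $\log x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$ then gives

$$E\log\sum_h q_h\xi_h\ge\log q^*+\psi_0(\beta/q^*)\ge\log\beta-q^*/\beta .$$

This proves 1. ∎

### A.3 The marginal likelihood

Let $X(n)$ be i.i.d. from a discrete $F$, with partition $\pi$ and distinct values $X_i^*$. Put

$$L(X)=Z(\pi)\Big/\prod_iF\{X_i^*\}^{n_i-1}.$$

Summing over the distinct values shows that $EL(X)\le1$. Maximizing over $F$ gives

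$$\sum_i(n_i-1)\log F\{X^*_i\}\le\sum_i(n_i-1)\log\frac{n_i-1}{n-K}\le\sum_in_i\log\frac{n_i}n+K\log n+K.$$

Lemma 6 and concavity therefore yield, uniformly in $F$,

$$E(\log L(X))_-\le C\,EK_n\log(en/EK_n). \tag{6}$$

In the *direct model* of Section 3, with $F_0$ discrete, set $L_n=L(X)$ for $F=F_0$. Since $EK_n=o(n)$, the bound (6) is $o(n)$.

In the *hierarchical model*, let $L_n$ be the marginal density of $Y(n)$ divided by $\prod_k p_0(Y_k)$. Translate so that $F_0$ has mean zero, and let $\Theta\subset[-R,R]$. Jensen's inequality gives $p_0\ge\phi/C$. Let $H_j$ be the Hermite polynomials, so that $A^*H_j(\mu)=\mu^j$. We claim that

$$P(L_n\ge e^{-\log^3n})\to1. \tag{7}$$

We match moments, as in Ghosal and van der Vaart (2001). Let $F$ be the Gauss quadrature of $F_0$ with $N=\lceil\log n\rceil$ nodes, and $p_F$ the corresponding mixture. By Parseval's identity,

$$\|p_F-p_0\|_1^2\le\int(p_F-p_0)^2/\phi\le\sum_{j\ge2N}4R^{2j}/j!=o(n^{-2}).$$

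We may thus replace $p_0$ by $p_F$, both as the sampling law and in $L_n$. For each sequence $x$ of $n$ nodes, consider the partition $\pi(x)$, with each cluster value within $n^{-2}$ of the corresponding node. At most $N^N$ sequences give the same partition. Hence, on $\{\max_k|Y_k|\le\log n\}$, the marginal density is at least

$$e^{-C\log^2n}\sum_xZ(\pi(x))\prod_k\phi(Y_k-x_k)\ \ge\ e^{-C\log^2n}\,E_F[L(X)\mid Y(n)]\prod_kp_F(Y_k).$$

By (6) with $K_n\le N$, we have $L(X)\ge e^{-\frac12\log^3n}$ with probability tending to one. This proves (7).

## Appendix B: Details of the proofs of the main theorems

### B.1 Estimates that hold a posteriori

We treat the two models together, and take $S_0=1$.

In the hierarchical model, write $X_k$ for $\mu_k$ and let $\mathbb M$ be the joint law of $(W,X,Y)$.

In the direct model the posterior of $W(n)$ depends only on the partition. So we replace $G_0$ by $F_0$ in $P_k$, $k\le n$, which changes $P_nf$ by at most $2r_n\|f\|_\infty$. Let $\mathbb M$ be the Beta-GOS law in which each new cluster receives a value from $F_0$ and an independent uniform tag, so that distinct clusters are distinct points. Let $Y_k$ be the value of $X_k$, and let $A$, $A^*$, $\mathcal I$, $\mathcal J$ be the identity.

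In both models, every event $\mathcal E$ determined by the weights, partition, values and data satisfies

$$E[L_n\Pi_n(\mathcal E)]\le\mathbb M(\mathcal E), \tag{8}$$

where $E$ refers to the true law of the data. Choose $d=d_n$ with $\log^2n\le d=o(n)$ and $P(L_n\ge e^{-d})\to1$. We say that a statement holds *typically* if, with probability tending to one, its posterior probability is at least $1-Ce^{-d}$. By (8) and Markov's inequality, polynomially many events of $\mathbb M$-probability at most $e^{-4d}$ typically all fail. This is the remaining mass argument (Ghosal and van der Vaart, 2017, Theorem 8.20).

Martingales always refer to $\mathbb M$ and to the filtration $\mathcal F_k$ generated by the variables with index at most $k$. Suppose that martingale differences $z_k$ satisfy $E[|z_k|^j\mid\mathcal F_{k-1}]\le j!\,b^{j-2}v_k$ for $j\ge2$, with $v_k$ predictable. Then $\exp\sum(uz_k-2u^2v_k)$ is a supermartingale for $|u|\le1/(2b)$. This gives Bernstein's inequality in the following form: for deterministic $b$ and $v$, typically

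$$\sum_k v_k\le v\quad\Longrightarrow\quad\Big|\sum_kz_k\Big|\le C(\sqrt{dv}+bd). \tag{9}$$

If the moment condition holds only typically, we stop the martingale just before it first fails.

Write $N_k\psi=\psi(X_k)-P_{k-1}\psi$, $\|\psi\|_k^2=P_k\psi^2$ and $S_k(x)=\sum_{i\le k}w_i1\{X_i=x\}$. For $k\le l$, put $\rho_{k,l}(x)=S_k(x)/S_l(x)$ if $x$ has appeared by time $l$, and $\rho_{k,l}(x)=1$ otherwise. Then $0\le\rho_{k,l}\le1$ and $\rho_{k,l}\,dP_l=(S_k/S_l)\,dP_k$.

**Lemma 7.** *Typically, the following hold for all $1\le k\le l\le n$. In (b) and (c), $\psi$ may range over polynomially many prescribed functions.*

*(a) $1-W_k\le Cd/k$, $\ kr_k\le C(K_n+d)$ and $K_n\le C(d+\sum_{j<n}r_j)$. If $k\ge d$, then $|\log(S_l/S_k)-m\log(l/k)|\le C\sqrt{d/k}$.*

*(b) If $\psi$ is $\mathcal F_k$-measurable, then $|P_l\psi-P_k\psi|\le C(\|\psi\|_k\sqrt{d/k}+\|\psi\|_\infty d/k)$.*

*(c) If $\psi$ is deterministic, $\sup A^*(\psi^2)\le s^2$ and $k\ge d$, then $|P_kA^*\psi-F_0A^*\psi|\le Cs\sqrt{d/k}$.*

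*(d) If $k\ge d$, then $\|\rho_{k,l}-(k/l)^m\|_l^2\le C(d+K_n\log n)/k$.*

*Proof.* (a) We have $E(1-W_i)^j\le j!(C/i)^j$, which gives the first bound. The next two follow from the supermartingales $\exp\{\pm K_n-(e^{\pm1}-1)\sum_{j<n}r_j\}$ and the monotonicity of $r_j$. The variable $-\log W_i$ has mean $m/i+O(i^{-2})$. Its cumulant generating function has second derivative $\psi_0'(\alpha_i-u)-\psi_0'(\alpha_i+\beta-u)\le C/i^2$ for $|u|\le\alpha_i/2$. Chernoff's bound gives the last assertion.

(b) We have $P_i\psi-P_{i-1}\psi=(1-W_i)N_i\psi$. So, for a small $\varepsilon>0$ and $|\psi|\le2\varepsilon i$,

$$E[e^{P_i\psi}\mid\mathcal F_{i-1}]\le\exp P_{i-1}(\psi+C_1\psi^2/i^2).$$

Take $4C_1\varepsilon\le1$ and $|\psi|\le\varepsilon k$. Since $1/i+1/i^2\le1/(i-1)$, the process $\exp P_i(\psi+4C_1\psi^2/i)$, $i\ge k$, is a supermartingale. Hence

$$E\big[\exp\{P_l\psi-P_k\psi-4C_1P_k\psi^2/k\}\mid\mathcal F_k\big]\le1. \tag{10}$$

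Chernoff's bound gives (b).

(c) Truncating $\psi$ at $s\sqrt{k/d}$ changes $A^*\psi$ by at most $s\sqrt{d/k}$. Consider the average of the truncated $\psi(Y_i)$ over $k/2<i\le k$. By Bernstein's inequality under the true law, it is within $Cs\sqrt{d/k}$ of $F_0A^*\psi$. By (9), it is equally close to the average of the $P_{i-1}A^*\psi$. Now apply (b), using $|A^*\psi|\le s$.

(d) Partition the space into the atoms of $P_k$ and their complement $O$. Let $\Delta=\sum(P_l-P_k)^2/(P_l+P_k)$, summed over these cells. Apply (10) to $\varepsilon'k\chi$, for a small $\varepsilon'$ and all cellwise constant $\chi$ with values in $n^{-1}\mathbb Z\cap[-1,1]$. There are $(2n+1)^{K_k+1}$ such functions. By a union bound, typically all of them satisfy

$$P_l\chi-P_k\chi-\tfrac12P_k\chi^2\le C(d+K_n\log n)/k .$$

Choosing $\chi$ nearest to $(P_l-P_k)/(P_l+P_k)$ gives $\Delta\le C(d+K_n\log n)/k$.

Since $P_l\ge(S_k/S_l)(P_k+P_l)/2$, the atoms of $P_k$ contribute at most $2\Delta$ to $\|\rho_{k,l}-S_k/S_l\|_l^2$. The cell $O$ contributes at most $P_l(O)\le2r_k+6\Delta$. Conclude with (a). ∎

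The fluctuation after time $n$ is handled as in Bassetti, Crimaldi and Leisen (2010).

**Lemma 8.** *Let $f$ be bounded and start the process at time $n$ from any $P_n$. Then $E(P_\infty f-P_nf)^2\le C/n$. If $\mathrm{Var}_{P_n}f\to\sigma^2$, then $\sqrt n(P_\infty f-P_nf)\Rightarrow N(0,(m+\lambda)\sigma^2)$.*

*Proof.* We have $P_\infty f-P_nf=\sum_{k>n}(1-W_k)N_kf$, with $E(1-W_k)^2\sim(m+\lambda)/k^2$ and $E(1-W_k)^4=O(k^{-4})$. By Doob's inequality, $\sup_{k\ge n}|\mathrm{Var}_{P_k}f-\mathrm{Var}_{P_n}f|\to0$ in probability. The martingale central limit theorem applies. ∎

### B.2 Proof of Theorem 2

By Lemma 8, it suffices to study $P_nf$.

(a) By (6), an admissible $d=o(n)$ exists. Lemma 7(a) and (c) give $r_n\to0$ and $P_nf\to F_0f$. Apply this to the indicators of the atoms of $F_0$. Since $F_0$ is discrete, convergence in total variation follows.

(b) Here $K_n/n$ has a positive limit. Condition also on the pairing labels, which record the term of (1) that generated each observation. The $W_k$ are then independent $\mathrm{Beta}(A_k,B_k)$ (Airoldi et al., 2014, Section 4.2). Here $B_k-\beta$ counts the observations paired with $k$, and $A_k-\alpha_k$ counts the later observations that are new or paired with an index below $k$. Thus

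$$A_k\ge(\kappa\wedge1)(K_n-1),\qquad\sum_kB_k\le(\beta+1)n .$$

So $-\log r_n$ has conditional mean $O(1)$ and variance $O(1/n)$, uniformly in the labels. Finally, $P_n\ge r_nG_0$.

(c) All observations are new, so $A_k=\alpha_k+n-k$ and $B_k=\beta$, whatever their values. Hence $-\log r_n\to\beta\int_0^1dt/(1+(\kappa-1)t)$. Averaged over the data and the posterior, $\sum_kp_{n,k}(f(X_k)-F_0f)$ has second moment $O(1/n)$. ∎

### B.3 Test functions

For Theorem 3, take $d=k_0=\lceil n^{\tau'}\rceil$ with $\tau<\tau'<1-1/(2c_*)$. For Theorem 4, take $d=\log^3n$ and $k_0=\lceil n^{1-\gamma}\rceil$ with $\gamma=(m\wedge1)/20$. These choices of $d$ are admissible by (6) and (7).

From now on, $\lesssim$ and $\tilde O$ hide a fixed power of $\log n$. Typically $K_n\log n\le k_0$. In the direct model this is Markov's inequality. In the hierarchical model, Lemma 7(a) gives $r_k\lesssim k^{-m}$ and so $K_n\lesssim n^{1-m\wedge1}$. Put $B=(k_0/n)^{c_*-1}$. In both models, for some $\varepsilon>0$,

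$$B\sqrt{dk_0}\le n^{1/2-\varepsilon}. \tag{11}$$

*Approximating the functional.* In the direct model, put $b^\circ=a=f-F_0f$ and let $|\cdot|_*$ be the supremum norm.

In the hierarchical model, let $|\psi|_*=\sup_{z\in\mathbb C,|z|\le2R}|\psi(z)|$ for entire $\psi$. The number $\int H_j\,a\,p_0$ is the $j$-th derivative at $u=0$ of $\int e^{u\mu}(f(\mu+u)-F_0f)F_0(d\mu)$, so it is $O(C^j)$. Let $J=\lceil\log\log n\rceil$, and let $b^\circ$ be the polynomial of degree at most $J$ with

$$F_0(\mu^jb^\circ)=\int H_j\,a\,p_0,\qquad 0\le j\le J.$$

The coefficients of a polynomial of degree $J$ are bounded by $C^J$ times its $L^2$ norm on a fixed interval. By the assumption on $F_0$, the moment matrix therefore has inverse of norm at most $C^J$. Hence $|b^\circ|_*\le C^J\lesssim1$. Also $F_0b^\circ=0$.

Since $\int H_j\,Ab^\circ\,p_0=F_0(\mu^jb^\circ)$ and $p_0\ge\phi/C$, Parseval's identity gives

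$$\|a-Ab^\circ\|^2_{L^2(p_0)}\le C\int\{(a-Ab^\circ)p_0\}^2/\phi\le C^J/J! .$$

This is smaller than every negative power of $\log n$. So is $\sup_\Theta A^*\{(a-Ab^\circ)^2\}$, by Cauchy–Schwarz and the bound $\phi(y-\mu)\le Ce^{C|y|}p_0(y)$. By Lemma 7(c), typically

$$P_nf-F_0f=P_n\mathcal Ib^\circ+o(n^{-1/2}). \tag{12}$$

*Uniform bounds in the hierarchical model.* Let $\eta=2^{-\sqrt{\log n}}$. Apply Lemma 7(c) to $H_j$ for $j\le\sqrt{\log n}$, using $\sup_\Theta A^*(H_j^2)\le C^jj!$, and expand $\psi$ in its Taylor series. Typically, for all $k\ge k_0$ and all entire $\psi$,

$$|P_k\psi-F_0\psi|\le C\eta|\psi|_*,\qquad |A_{P_k}\psi(y)-A\psi(y)|\le C\eta|\psi|_*e^{C|y|}. \tag{13}$$

Here $A_P$ is $A$ with $P$ in place of $F_0$. The second bound follows from the first, applied to the numerator and denominator of Bayes' formula.

*Time-dependent directions.* For smooth $q$ on $[0,1]$, put $\tilde q(x)=(q(x)-q(0))/x$. Define $q(\mathcal I)b^\circ$ pointwise as $q(0)b^\circ+\mathcal I\tilde q(\mathcal I)b^\circ$. In the hierarchical model, Cauchy–Schwarz and $p_0\ge\phi/C$ give $|\mathcal I\psi|_*\le C\|\psi\|_{L^2(F_0)}$. So in both models $|q(\mathcal I)b^\circ|_*\lesssim\|q\|_{C^1}$.

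Let $\omega(x)=m/(m+c(x)-1)$, which is smooth by (2). Define $g(t)$, $h(t)$, $b(t)$, $\bar b(t)$ as $q(\mathcal I)b^\circ$, where $q(x)$ is $t^{c(x)-1}$ multiplied respectively by

$$x,\qquad x\,\omega(x),\qquad \kappa c(x),\qquad \kappa c(x)(1-x)\omega(x).$$

Then

$$(t^mh)'=mt^{m-1}g,\qquad (t^m\bar b)'=mt^{m-1}(1-\mathcal I)b,\qquad \kappa(tg)'=\mathcal Ib,\qquad b-\bar b=\beta g+h. \tag{14}$$

The last relation is equivalent to $c(x)^2-c(x)=\lambda x$.

For $1/n\le t\le1$, each of the four functions has $F_0$-mean zero, norm $|\cdot|_*\lesssim t^{c_*-1}$, and $t$-derivative of norm $\lesssim t^{c_*-2}$. Write $g_k=g(k/n)$, and likewise for the others, so that $g_n=\mathcal Ib^\circ$. For $k\ge k_0$, both $g_k$ and $h_k$ have the form $A^*\psi$ with $\|\psi\|_\infty\lesssim B$. By Lemma 7(c), typically

$$|P_lg_k|+|P_lh_k|\lesssim B\sqrt{d/l},\qquad k,l\ge k_0 . \tag{15}$$

Unmarked sums below run over $k_0<k\le n$. Put

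$$T=\sqrt n\Big(P_ng_n-\frac1{\kappa n}\sum Ab_k(Y_k)\Big),\qquad \Sigma=\sum\{P_{k-1}\mathcal Ib_k+N_k(b_k-\bar b_k)\},$$

and $\Psi(x)=e^{iux}$. The next two lemmas hold uniformly for bounded $u$. Every remainder whose posterior expectation we take is bounded by a power of $n$, so it suffices to bound it typically.

### B.4 Perturbing the reinforcements

**Lemma 9.** $\ E_n[(\kappa nP_ng_n-\Sigma)\Psi(T)]=\sqrt n\,F_0(h_ng_n)\,E_n\Psi'(T)+o_P(\sqrt n)$.

*Proof.* We move each $\log w_k$ at a speed $\zeta_k$, chosen so that $\log S_l(x)$ moves at a speed close to $h_l(x)$. Let $k_{j+1}=\lceil2^{1/m}k_j\rceil$. Set $\zeta_k=0$ for $k\le k_0$, and define recursively

$$u_l(x)=\frac{\sum_{k\le l}w_k\zeta_k1\{X_k=x\}}{S_l(x)},\qquad \epsilon_l=u_l-h_l,\qquad \zeta_k=g_k(X_k)-\epsilon_{k_j}(X_k)\quad(k_j<k\le k_{j+1}).$$

We put $u_l(x)=0$ if $x$ has not appeared by time $l$. The term $\epsilon_{k_j}$ corrects, within each block, the error inherited from the previous one.

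*Step 1: the tracking error.* Let $t=k_j<l\le k_{j+1}$. At points that have appeared by time $l$,

$$\epsilon_l=(2\rho_{t,l}-1)\epsilon_t+\Big\{\rho_{t,l}h_t+\sum_{k=t+1}^l(\rho_{k,l}-\rho_{k-1,l})g_k-h_l\Big\}. \tag{16}$$

Elsewhere $\epsilon_l=-h_l$, on a set of $P_l$-mass $r_l$, which is typically $\lesssim k_0/l$. The term in braces is $\tilde O(B)$, and there are $O(\log n)$ blocks. Hence $\|\epsilon_l\|_\infty\lesssim B$ for every configuration.

If each $\rho_{k,l}$ is replaced by $(k/l)^m$, the term in braces becomes $\tilde O(B/l)$, by the first relation in (14). Summing by parts, the error of this replacement is a combination of the functions $\rho_{k,l}-(k/l)^m$, with coefficients of total supremum norm $\lesssim B$. By Lemma 7(d), the term in braces typically has $\|\cdot\|_l$-norm $\lesssim B\sqrt{k_0/l}$.

At $l=k_{j+1}$ we have $2(t/l)^m-1=O(1/l)$, so $\|2\rho_{t,l}-1\|_l\lesssim\sqrt{k_0/l}$. Thus (16) gives $\|\epsilon_{k_j}\|_{k_j}\lesssim B\sqrt{k_0/k_j}$ for $j\ge1$, and this is trivial for $j=0$. Moreover $\|\rho_{t,l}\epsilon_t\|_l\le\|\epsilon_t\|_t$, so

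$$(t/l)^m\|\epsilon_t\|_l\le\|\epsilon_t\|_t+\|\epsilon_t\|_\infty\|\rho_{t,l}-(t/l)^m\|_l .$$

Using (16) once more, typically

$$\|\epsilon_{k_j}\|_l+\|\epsilon_l\|_l\lesssim B\sqrt{k_0/l},\qquad k_j\le l\le k_{j+1}\wedge n. \tag{17}$$

*Step 2: integration by parts.* Let $\mathcal D=\sum\zeta_k\,\partial/\partial\log w_k$. Given $X(n)$ and $Y(n)$, the density $\varpi$ of $(\log w_k)_{k\le n}$ is proportional to (3) times $\prod_k w_k\ell_k$. It is smooth and positive, with bounded logarithmic gradient. Each $\zeta_k$ is bounded and does not depend on $w_k$. Therefore

$$E_n[U\Psi(T)]=E_n[\Psi'(T)\mathcal DT],\qquad U=-\mathcal D\log\varpi .$$

We have $\mathcal D\log S_l(x)=u_l(x)$, $\ \mathcal D\log S_l=P_lu_l=:R_l$ and $\mathcal D\log\ell_k=N_ku_{k-1}$. Also $R_k-R_{k-1}=(1-W_k)(\zeta_k-R_{k-1})$. Put $\xi_k=(\alpha_k+\beta)(1-W_k)-\beta$, which is centered and uniformly subexponential under $\mathbb M$. Then

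$$U=\sum\{\xi_k(\zeta_k-R_{k-1})-N_ku_{k-1}\}=\sum\{\xi_kN_kg_k-N_kh_k\}+M,$$

where

$$M=\sum\Big[\xi_k\big\{P_{k-1}(g_k-h_{k-1}-\epsilon_{k-1})-\epsilon_{k_j}(X_k)\big\}-N_k(\epsilon_{k-1}+h_{k-1}-h_k)\Big]$$

and $j$ is the block of $k$. This is a martingale. By (15) and (17), inequality (9) applies with $b\lesssim B$ and $v\lesssim B^2k_0$. So $M=o(\sqrt n)$ typically, by (11).

Next, $\xi_kN_kg_k=(\alpha_k+\beta)(P_k-P_{k-1})g_k-\beta N_kg_k$. By the third relation in (14),

$$(\alpha_k+\beta)g_k-(\alpha_{k-1}+\beta)g_{k-1}=\mathcal Ib_k+\tilde O(B/k).$$

Sum by parts. The boundary term at $k_0$ is $\tilde O(B\sqrt{dk_0})$ by (15). The last relation in (14) now gives $U=\kappa nP_ng_n-\Sigma+o(\sqrt n)$.

Finally, $\mathcal DT/\sqrt n=P_n(u_ng_n)-P_nu_n\,P_ng_n$. By (15) and (17) this is $P_n(h_ng_n)+o(1)$. We may replace $P_n$ by $F_0$, by Lemma 7(c) in the direct model and by (13) in the hierarchical model. ∎

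### B.5 Perturbing the cluster assignments

**Lemma 10.** $\ E_n\big[\big(\Sigma-\sum Ab_k(Y_k)\big)\Psi(T)\big]=\sqrt n\,F_0(\bar b_ng_n)\,E_n\Psi'(T)+o_P(\sqrt n)$.

*Proof.* In the direct model $\bar b=0$ and $\Sigma=\sum b_k(Y_k)$, so there is nothing to prove. In the hierarchical model $d\lesssim1$ and $B\le n^{\gamma/2}$. All estimates below hold typically.

*Step 1: heavy clusters.* Let $\mathcal H$ be the set of atoms of $P_{k_0}$ with mass at least $n^{-\gamma}$. For $l\ge k_0$ and some $\varepsilon>0$,

$$P_l\{x\}/P_{k_0}\{x\}=1+\tilde O(n^{-1/2+\gamma})\quad(x\in\mathcal H),\qquad P_l(\mathcal H^c)\le n^{-\varepsilon}. \tag{18}$$

The first bound is Lemma 7(b). For the second, let $j=\lceil n^{\gamma/2}\rceil$. Those of $X_1,\dots,X_j$ that lie outside $\mathcal H$ have total $P_{k_0}$-mass at most $jn^{-\gamma}$. By Lemma 7(b), the complement of $\{X_1,\dots,X_j\}$ has $P_{k_0}$-mass $\lesssim r_j+1/j$. One more application of Lemma 7(b) passes from $k_0$ to $l$.

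*Step 2: an exact identity.* Enlarge $\mathbb M$ by auxiliary variables $X_k'$. Given $(W,X,Y)$ they are independent, with laws proportional to $\phi(Y_k-x)P_{k-1}(dx)$. Put

$$D_k=\{b_k(X_k)-b_k(X_k')\}I_k,\qquad \chi_k=(1_{\{X_k'\}}-1_{\{X_k\}})I_k,\qquad I_k=1\{X_k,X_k'\in\mathcal H\}.$$

Fix $k$ and integrate out the other auxiliary variables. On $\{I_k=1\}$, exchange $X_k$ and $X'_k$. This leaves unchanged both $\mathcal H$ and the product of the factors of the joint density at time $k$. It multiplies the joint density by

$$Q_k=\prod_{l=k+1}^n\{1+\psi_{k,l}(X_l)\},\qquad\psi_{k,l}(x)=\frac{p_{l-1,k}\,\chi_k(x)}{P_{l-1}\{x\}},$$

with $\psi_{k,l}=0$ off $\mathcal H$. It changes $T$ into $T^{(k)}=T+\sqrt n\,p_{n,k}\sum_x\chi_k(x)g_n(x)$.

Let $q_k=2Q_k/(1+Q_k)$, as in Barker (1965). The density multiplied by $q_k$ is invariant under the exchange, whereas $D_k$ changes sign. So, as in Stein (1986), $E_n[D_kq_k\{\Psi(T)+\Psi(T^{(k)})\}]=0$. Summing over $k$,

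$$E_n\Big[\Psi(T)\sum D_kq_k\Big]=\tfrac12E_n\Big[\sum D_kq_k\{\Psi(T)-\Psi(T^{(k)})\}\Big]. \tag{19}$$

*Step 3: linearization.* By Lemma 7(a) and (18), $|\psi_{k,l}|\lesssim n^{-1+2\gamma}$. Also $P_{l-1}\psi_{k,l}=0$. By (9), $M_k=\sum_{l>k}N_l\psi_{k,l}$ is $\tilde O(n^{-1/2+2\gamma})$. Therefore

$$q_k=1+M_k/2+\tilde O(n^{-1+4\gamma}).$$

Define $\hat b_l=0$ off $\mathcal H$, and

$$\hat b_l(x)=-\frac1{2P_l\{x\}}\sum_{k_0<k\le l}p_{l,k}D_k\chi_k(x),\qquad x\in\mathcal H .$$

Interchanging the sums over $k$ and $l$, and using $|T^{(k)}-T|\lesssim n^{-1/2+\gamma}$, we obtain

$$\sum D_kq_k=\sum(D_k-N_k\hat b_{k-1})+\tilde O(n^{5\gamma}), \tag{20}$$

$$\tfrac12\sum D_kq_k\{\Psi(T)-\Psi(T^{(k)})\}=\sqrt n\,\Psi'(T)P_n(\hat b_ng_n)+\tilde O(n^{5\gamma}). \tag{21}$$

Both errors are $o(\sqrt n)$.

*Step 4: replacing $\hat b$ by $\bar b$.* Given $\mathcal F_{k-1}$, the pair $(X_k,X'_k)$ is exchangeable under $\mathbb M$. So, for $x\in\mathcal H$,

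$$\begin{aligned}E[-\tfrac12D_k\chi_k(x)\mid\mathcal F_{k-1}]&=E[D_k1\{X_k=x\}\mid\mathcal F_{k-1}]\\&=P_{k-1}\{x\}\big\{(1-\mathcal I)b_k(x)+\tilde O\big(\eta(k/n)^{c_*-1}\big)\big\}.\end{aligned}$$

Here we used (13), (18) and the bound $A_P1_{\mathcal H^c}(y)\le Ce^{C|y|}P(\mathcal H^c)$.

By Lemma 7(a), $p_{l,k}=(1-W_k)(k/l)^m\{1+\tilde O(k_0^{-1/2})\}$. Under $\mathbb M$, the variable $1-W_k$ is independent of $(\mathcal F_{k-1},X_k,X_k')$, with mean $m/k+O(k^{-2})$. By (9), the sum of the terms $(k/l)^m(1-W_k)D_k\chi_k(x)$ is within $\tilde O(B/\sqrt{k_0})$ of its compensator. After division by $P_l\{x\}\ge n^{-\gamma}/2$, these errors are still bounded by a negative power of $n$. Using (18), the second relation in (14), and $m+c_*>1$, we get

$$\hat b_l(x)=\bar b_l(x)-(k_0/l)^m\bar b_{k_0}(x)+\tilde O\big(\eta(l/n)^{c_*-1}\big),\qquad x\in\mathcal H .$$

Since $P_l(\mathcal H^c)\le n^{-\varepsilon}$,

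$$\|\hat b_l-\bar b_l\|_l\lesssim B(k_0/l)^m+\eta(l/n)^{c_*-1}.$$

By (2), the right side is $\lesssim\eta$ at $l=n$, and the sum of its squares over $k_0\le l\le n$ is

$$\lesssim n(k_0/n)^{\min(2c_*-1,\;2c_*+2m-2)}+n\eta^2\lesssim n\eta^2 .$$

Thus (9) gives $\sum N_k(\hat b_{k-1}-\bar b_k)=o(\sqrt n)$, and (13) gives $P_n(\hat b_ng_n)=F_0(\bar b_ng_n)+o(1)$.

*Step 5: removing the auxiliary variables.* The variable $D_k'=b_k(X_k')-A_{P_{k-1}}b_k(Y_k)$ has mean zero given $(W,X,Y)$. So we may add $\sum D_k'$ to the sum on the left of (19). Now

$$D_k+D_k'=N_kb_k+P_{k-1}\mathcal Ib_k-Ab_k(Y_k)-z_k,$$

where

$$z_k=\{b_k(X_k)-b_k(X_k')\}(1-I_k)+(A_{P_{k-1}}-A)b_k(Y_k)-P_{k-1}(1-\mathcal I)b_k .$$

The $z_k$ are martingale differences bounded by $\tilde O(B)$. By (13) and (18), their conditional variances are $\lesssim\eta^2(k/n)^{2c_*-2}$. Hence $\sum z_k=o(\sqrt n)$ by (9). Inserting Steps 4 and 5 into (19)–(21) proves the lemma. ∎

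### B.6 Proof of Theorems 3 and 4

Add Lemmas 9 and 10, and divide by $\kappa\sqrt n$. This gives

$$E_n[T\Psi(T)]=v_n\,E_n\Psi'(T)+o_P(1),\qquad v_n=F_0\{(h_n+\bar b_n)g_n\}/\kappa .$$

By (14), $h_n+\bar b_n=b_n-\beta g_n=\kappa\{c(\mathcal I)-m\mathcal I\}b^\circ$. Since $Aq(\mathcal I)=q(\mathcal J)A$ and $Ab^\circ\to a$ in $L^2$,

$$v_n=\big\langle Ab^\circ,\{c(\mathcal J)-m\mathcal J\}Ab^\circ\big\rangle\to v:=\int\{c(x)-mx\}\,\nu(dx).$$

The posterior characteristic function $\varphi_n(u)=E_ne^{iuT}$ therefore satisfies $\varphi_n'(u)=-uv\varphi_n(u)+o_P(1)$, uniformly for bounded $u$. Hence $E_nT\to0$ and $\varphi_n(u)\to e^{-vu^2/2}$.

By Lemma 7(c) or (13), the posterior of $\mathrm{Var}_{P_n}f$ concentrates at $\mathrm{Var}_{F_0}f=\int x\,d\nu$. In the direct model, restoring the base measure $G_0$ costs $O(r_n)=O(d/n)=o(n^{-1/2})$. Put

$$\tilde f_n=F_0f+\frac1{\kappa n}\sum Ab_k(Y_k).$$

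By (12), $E_n[P_\infty f]=E_n[P_nf]=\tilde f_n+o_P(n^{-1/2})$. Lemma 8 applies conditionally on $\mathcal F_n$. So the posterior of $\sqrt n(P_\infty f-\tilde f_n)$ converges to a centered normal law with variance

$$\int\{c(x)-mx+(m+\lambda)x\}\,\nu(dx)=\int c(x)^2\,\nu(dx).$$

It remains to study the center. Let $a_t=c(\mathcal J)t^{c(\mathcal J)-1}a$, and note that $Ab(t)/\kappa$ is the same expression with $Ab^\circ$ in place of $a$. These functions are centered under the true law, and the operator applied to $a$ has norm $O(t^{c_*-1})$, which is square integrable on $(0,1)$. Computing a variance gives

$$\sqrt n(\tilde f_n-F_0f)=\frac1{\sqrt n}\sum_{k=1}^na_{k/n}(Y_k)+o_P(1).$$

The family $\{a_t:\varepsilon\le t\le1\}$ is compact in $L^2$, and the terms with $k<\varepsilon n$ have total variance $O(\varepsilon^{2c_*-1})$. Hence Lindeberg's theorem applies, with limiting variance

$$\int_0^1\|a_t\|^2dt=\int\frac{c(x)^2}{2c(x)-1}\,\nu(dx).$$

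This proves Theorem 4. In the direct model $\nu=\sigma^2\delta_1$ and $a_t=ct^{c-1}(f-F_0f)$. Since $n^{-1}\sum_{k\le n}c(k/n)^{c-1}\to1$, Theorem 3 follows as well. ∎
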